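\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Gap}{\mathsf{DualGap}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Fit}{\mathtt{Fit}}
\newcommand{\Upper}{\mathtt{Upper}}
\newcommand{\Explore}{\mathtt{Explore}}
\newcommand{\mur}{\mu_{\mathrm{ref}}}
\newcommand{\nur}{\nu_{\mathrm{ref}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
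\allowdisplaybreaks

\title{Near-Minimax Logarithmic Regret in KL-Regularized\\ Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-sum game in which each player pays a Kullback--Leibler (KL) penalty of strength $\beta$ for leaving a reference policy can be learned with regret logarithmic in the number of rounds $T$. For linear Markov games of dimension $d$ and horizon $H$, Nayak, Yang, Ya\u{g}an, Joshi and Chi proved the bounds $\tO(\beta^{-1}d^3H^7)$ and $\tO(d^{3/2}H^3\sqrt T)$. In the same model, we give an efficient algorithm whose regret, for every $T$, is
\[
\tO\Big(\min\big\{\beta^{-1}\kappa dH^3,\ \sqrt{\kappa dH^3T}\big\}+\kappa dH^4\Big).
\]
Here $\kappa=1+\min\{H,\beta\log(1/p_{\min})\}$, where $p_{\min}$ is the smallest positive reference probability, and the hidden factors include logarithms of the number of actions. We also prove the lower bound $\Omega(\min\{\beta^{-1}dH^3,\sqrt{\kappa dH^3T}\})$. When $\beta\le1/H$, $T\ge dH^5$ and $\kappa$ is at most logarithmic, as it is under entropy regularization, the bounds match up to logarithms in both regimes. The best $\sqrt T$ rate that holds for all $\beta$ and all references is $\widetilde\Theta(H^2\sqrt{dT})$, a factor $\sqrt H$ above the rate for unregularized games.
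\end{abstract}

\noindent\textbf{Keywords:} Markov Games, KL Regularization, Logarithmic Regret, Minimax Rates, Experimental Design

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Two-player zero-sum Markov games \cite{shapley} are the basic model of sequential competition. In applications such as self-play training of language models \cite{munos}, each player starts from a reference policy and is penalized by its KL divergence from that policy. The penalty adds curvature to the objective, which makes the equilibrium easier to compute \cite{cen}.

Nayak et al.\ \cite{nayak} showed that it also makes the equilibrium easier to learn. Their algorithm \texttt{SOMG} has cumulative duality gap $\tO(\beta^{-1}d^3H^7)$ in linear Markov games, along with a bound $\tO(d^{3/2}H^3\sqrt T)$. These are the best bounds we know of for this problem. They come without a lower bound, and they are far from the sharp rates since found for regularized bandits \cite{ji} and for tabular MDPs with a simulator \cite{liu}. This leads to the question we study:
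\begin{center}
\emph{How must the regret in a KL-regularized zero-sum Markov game\\ depend on the dimension and the horizon?}
\end{center}

\subsection{Contributions}

We keep the model and the regret criterion of \cite{nayak}. We use no simulator and no coverage assumption.
\begin{itemize}
\item \textbf{Matrix games} (Section~\ref{sec:matrix}). As a warm-up, we combine a fixed query design with the equilibrium of the estimated matrix. For bounded payoffs this has regret $\tO(\min\{d/\beta,\sqrt{dT}\})$.
\item \textbf{Markov games} (Theorem~\ref{thm:main}). Our algorithm \texttt{VDMG} has regret
$\tO(\min\{\kappa dH^3/\beta,\sqrt{\kappa dH^3T}\}+\kappa dH^4)$.
Every term, including the additive one, is at most linear in $d$. We bound the gap of each reported pair of Markov policies, so no averaging is needed to obtain an approximate equilibrium.
\item \textbf{Lower bounds} (Theorem~\ref{thm:lower}). Every algorithm has regret $\Omega(\min\{dH^3/\beta,\sqrt{\kappa dH^3T}\})$ in some game with two actions per player. In particular, the $\sqrt T$ rate must depend on the references.
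\end{itemize}
Two gaps remain between these bounds. The additive term exceeds the lower bound when $\beta\gg1/H$, and we do not know whether the logarithmic bound needs the factor $\kappa$. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Problem & Result & Logarithmic regret & $\sqrt T$ regret\\
\midrule
Matrix games & \texttt{OMG} \cite{nayak} & $d^2/\beta$ & $d\sqrt T$\\
 & Theorem~\ref{thm:matrix}, bounded payoffs & $d/\beta$ & $\sqrt{dT}$\\
\midrule
Markov games & \texttt{SOMG} \cite{nayak} & $d^3H^7/\beta$ & $d^{3/2}H^3\sqrt T$\\
 & Theorem~\ref{thm:main} & $\kappa dH^3/\beta+\kappa dH^4$ & $\sqrt{\kappa dH^3T}+\kappa dH^4$\\
 & Lower bound, Theorem~\ref{thm:lower} & \multicolumn{2}{c}{$\min\{dH^3/\beta,\ \sqrt{\kappa dH^3T}\}$}\\
\bottomrule
\end{tabular}
\caption{Regret up to logarithmic factors, with $1\le\kappa\le H+1$. Our upper bounds hide logarithms of the number of actions, and those of \cite{nayak} do not. Each such logarithm is capped at order $d\log(dHT)$; see Section~\ref{sec:guar}.}
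\label{tab}
\end{table}

\subsection{Related works}

\paragraph{KL-regularized Games.} The closest work is \cite{nayak}, which followed the $\sqrt T$ guarantees of \cite{yang}. Quadratic bounds on the duality gap of a plug-in equilibrium were proved for one-step games in \cite{lee,zhang}. Chen et al.\ \cite{chen} obtained a $1/n$ rate for offline Markov games under unilateral coverage and strong regularization ($\beta\gtrsim H^2$). The quantity $1+\beta\log(1/p_{\min})$ also appears in their analysis.

\paragraph{KL Regularization with One Agent.} Fast rates were established in \cite{tiapkin,zhao}. Ji et al.\ \cite{ji} obtained nearly tight regret for multi-armed bandits. Liu \cite{liu} proved a tight two-regime rate, cubic in the horizon, for discounted tabular MDPs with a generative model.

\paragraph{Linear Markov Games.} The model is due to Xie et al.\ \cite{xie} and extends linear MDPs \cite{jin}. Without regularization, Li et al.\ \cite{li} recently obtained regret $\tO(d\sqrt{H^3T}+d^6H^5)$ and sample complexity $\tO(d^2H^3/\varepsilon^2+d^4H^4/\varepsilon)$. Their regret charges the executed policies and allows adversarial initial states, so only their sample complexity is comparable with our results. Our potential $W$ plays a role similar to their uncertainty envelope.

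\paragraph{Techniques.} We build on the following ideas.
\begin{itemize}
\item \emph{Estimation.} We use total variance bounds \cite{azar}, the split of a value function into a reference and a correction \cite{sidford}, and variance-weighted regression and design \cite{zhou,he,kitamura}. Using independent samples to trade $d$ for the logarithm of the number of actions goes back to \cite{auer,chu}. We also use median-of-means regression \cite{hsu}, leave-one-out leverage \cite{forster}, and barycentric spanners \cite{awerbuch}, which were applied to low-rank transitions in \cite{huang}.
\item \emph{Exploration.} Experimental design for linear MDPs appears in \cite{wagenmaker,qiao}, and fresh on-policy batches in \cite{onpg}. We adapt the multiplicative algorithm for optimal design \cite{silvey} and its geometric-mean analysis \cite{cohen}, using the policy update of \cite{dayan}.
\item \emph{Lower bounds.} The waiting state in our construction is from \cite{domingues}. The $\log\cosh$ two-point loss is also used in \cite{liu}.
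\end{itemize}

\subsection{Paper organization and Notation}

Sections~\ref{sec:matrix} and~\ref{sec:markov} treat matrix games and Markov games. Section~\ref{sec:overview} explains the arguments, and the appendix gives the proofs.

\smallskip\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $(y)_+=\max\{y,0\}$, and $\Lambda^\dagger$ is the pseudo-inverse of $\Lambda$. The letter $C$ denotes an absolute constant that may change between uses, and $a\lesssim b$ means $a\le Cb$. Unless stated otherwise, $\tO$ hides logarithms of $d$, $H$, $T$, $1/\delta$ and the number of actions.

\section{Two-Player Zero-Sum Matrix Games}\label{sec:matrix}

\subsection{Problem Setup}

The players have finite action sets $\cU,\cV$ and references $\mur,\nur$. For a payoff matrix $A$ and $\beta\ge0$, let
\[
f^{\mu,\nu}(A)=\mu^\top A\nu-\beta\KL(\mu\|\mur)+\beta\KL(\nu\|\nur).
\]
For $\beta>0$, strategies are restricted to the supports of the references. For $\beta=0$, all terms $\beta\KL$ are omitted throughout.

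The saddle value $\val(A)$ is monotone in $A$, commutes with adding a constant, and vanishes at $A=0$. It therefore lies between the smallest and largest entries of $A$ and is $1$-Lipschitz in the maximum norm. A Nash equilibrium $(\hat\mu,\hat\nu)$ of $A$ satisfies, for all $\mu,\nu$,
\begin{equation}\label{eq:saddle}
f^{\mu,\hat\nu}(A)\le\val(A)-\beta\KL(\mu\|\hat\mu),\qquad
f^{\hat\mu,\nu}(A)\ge\val(A)+\beta\KL(\nu\|\hat\nu).
\end{equation}
For $\beta>0$ both are equalities, by the Gibbs variational principle.

In round $t$ the learner reports a pair $(\mu_t,\nu_t)$ and queries at most two entries of the unknown matrix $A$. Each answer carries independent, centered, $\sigma_0$-subgaussian noise. We set
\[
\Gap(\mu,\nu)=\max_{\mu'}f^{\mu',\nu}(A)-\min_{\nu'}f^{\mu,\nu'}(A),\qquad
\Regret(T)=\sum_{t=1}^T\Gap(\mu_t,\nu_t).
\]

\begin{assumption}\label{ass:matrix}
$A(i,j)=\langle\phi(i,j),\omega^\star\rangle$ for known features with $\|\phi(i,j)\|\le1$, and $\|\omega^\star\|\le\sqrt d$.
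\end{assumption}

Let $B\ge1$ be a known bound on $|A(i,j)|$. The choice $B=\sqrt d$ is always valid.

\subsection{Algorithm Development}

Let $\phi_k$ and $Y_k$ be the feature and the answer of the $k$th query, and put $\Sigma_t=d^{-1}I+\sum_{k<t}\phi_k\phi_k^\top$. Round $t$ has two steps.
\begin{itemize}
\item \emph{Report.} Let $\widehat A_t(i,j)$ be $\phi(i,j)^\top\Sigma_t^{-1}\sum_{k<t}\phi_kY_k$, clipped to $[-B,B]$. Report an equilibrium of $\widehat A_t$.
\item \emph{Query.} Query an entry that maximizes $\phi(i,j)^\top\Sigma_t^{-1}\phi(i,j)$, breaking ties in a fixed order.
\end{itemize}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:matrix}
Under Assumption~\ref{ass:matrix}, let $\iota_0=\min\{d,\log(2|\cU||\cV|)\}+\log(2T/\delta)$ and
$\Gamma_0=(B^2+\sigma_0^2\iota_0)\,d\log(1+T)$. With probability at least $1-\delta$,
\[
\Regret(T)\lesssim\min\big\{\beta^{-1}\Gamma_0,\ \sqrt{\Gamma_0T}\big\}.
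\]
\end{theorem}

Since $B^2\le d$ and $\iota_0\le d+\log(2T/\delta)$ in the worst case, this recovers the rates of \cite[Theorem 2.1]{nayak}. It saves a factor $d$ in the logarithmic bound when payoffs are bounded and the number of actions is polynomial.

\section{Two-Player Zero-Sum Markov Games}\label{sec:markov}

\subsection{Problem Setup}

The game has a possibly infinite state space $\cS$, horizon $H$, and initial distribution $\rho$. Its transitions $P_h$ and rewards $r_h\in[0,1]$ are unknown. We write $a=(i,j)\in\cU\times\cV$ and $x=(s,a)$. The mean and variance of $V(s')$ under $s'\sim P_h(\cdot|x)$ are $P_hV(x)$ and $\Var_hV(x)$.

The known references may depend on $h$ and $s$. When $f$ or $\val$ is applied to a matrix $Q_h(s,\cdot,\cdot)$, it uses the references at $(h,s)$. The value of a pair of Markov policies is defined by $V_{H+1}^{\mu,\nu}=0$ and
\[
V_h^{\mu,\nu}(s)=f^{\mu_h(\cdot|s),\nu_h(\cdot|s)}\big((r_h+P_hV_{h+1}^{\mu,\nu})(s,\cdot,\cdot)\big).
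\]
The duality gap is $\Gap(\mu,\nu)=\max_{\mu'}\E_\rho V_1^{\mu',\nu}-\min_{\nu'}\E_\rho V_1^{\mu,\nu'}$.

In round $t$ the learner reports Markov policies $(\mu_t,\nu_t)$ and samples at most two episodes, in which it controls both players. The regret is again $\sum_{t\le T}\Gap(\mu_t,\nu_t)$. As in \cite{nayak}, the policies that collect data may differ from the reported pair and are not charged.

\begin{assumption}[Linear Markov game]\label{ass:markov}
For a known map $\phi$ into the unit ball of $\mathbb R^d$, we have $P_h(\cdot|x)=\langle\phi(x),\psi_h(\cdot)\rangle$ and $r_h(x)=\langle\phi(x),\omega_h\rangle$. Moreover $\|\omega_h\|\le\sqrt d$, and $\|\int V\,d\psi_h\|\le\sqrt d\,\|V\|_\infty$ for bounded $V$.
\end{assumption}

This is Assumption 3 of \cite{nayak}, with the normalization of $\psi_h$ written in the form used in their proofs. Let $p_{\min}$ be the infimum of the positive probabilities of the two references, and define
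\[
\kappa=1+\min\{H,\ \beta\log(1/p_{\min})\},
\]
with $\kappa=1$ if $\beta=0$. We allow $p_{\min}=0$, so this places no restriction on the references. For uniform references, $\kappa\le1+\beta\log(|\cU||\cV|)$.

\subsection{Algorithm Development}

Our algorithm, Variance-weighted Design for Markov Games (\texttt{VDMG}), first learns where to sample and then solves an estimated game. It uses three subroutines.

\paragraph{Parameters.} Let $\varrho=1/(10dH^2T)$. Obtain $\varphi(x)$ from $\phi(x)$ by rounding each coordinate toward zero to a multiple of $\varrho/\sqrt d$. At any state, $\varphi(s,\cdot)$ takes at most
$N_{\rm a}=\min\{|\cU||\cV|,(30d^2H^2T)^d\}$ values. Set
\begin{equation}\label{eq:params}
\alpha=\lceil\log(2N_{\rm a})\rceil,\quad
\iota=\alpha+\lceil\log(2dT^5/\delta)\rceil,\quad
J=1+\lceil\log_2\log_2(2T)\rceil,\quad
\gamma=\alpha J^2,
\end{equation}
and let $M=8\iota+1$ and $K=\alpha H$. An integer $m\ge1$, chosen below, sets the sample sizes.

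\paragraph{Robust regression.} A \emph{design} $\cD$ is a finite list of Markov policies over joint actions, and $\cD^R$ is that list repeated $R$ times. A \emph{block} consists of one independent episode for each entry of the list. A \emph{weight} is a positive function $\sigma(x)$ that depends only on $\varphi(x)$ and satisfies $\sigma^2\ge1/T$.

Fix a step $h$ and a target $Y$ of the form $V(s_{h+1})$ or $r_h+V(s_{h+1})$. For a block with step-$h$ samples $(x_k,Y_k)$, define
\[
\Lambda=\sum_k\frac{\varphi(x_k)\varphi(x_k)^\top}{\sigma^2(x_k)},\qquad
\hat g(x)=\varphi(x)^\top\Lambda^\dagger\sum_k\frac{\varphi(x_k)Y_k}{\sigma^2(x_k)},\qquad
\ell(x)=\inf\Big\{c>0:\frac{\varphi(x)\varphi(x)^\top}{\sigma^2(x)}\preceq c\Lambda\Big\}.
\]
The \emph{leverage} $\ell(x)$ equals $\varphi(x)^\top\Lambda^\dagger\varphi(x)/\sigma^2(x)$ if $\varphi(x)$ is in the range of $\Lambda$, and is infinite otherwise. It is unchanged if $\sigma$ is multiplied by a constant.

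The routine $\Fit_h^\pm(Y;\sigma,\cD)$ draws $M$ new blocks. It returns the pointwise median of the $M$ functions $\hat g\pm5\sigma\sqrt\ell$, clipped to the a priori range of $Y$.

\paragraph{An upper estimate that adapts to the variance.} The routine $\Upper_h(V,\pi)$ takes $V:\cS\to[0,1]$ and uses the design $\cD$ consisting of $Jm$ copies of $\pi$. Starting from $\sigma_{(1)}=1$, it computes
\[
\sigma_{(q+1)}^2=\frac1m+4\Big(\Fit_h^+(V^2;\sigma_{(q)},\cD)-\Fit_h^-(V;\sigma_{(q)},\cD)^2\Big)_+,\qquad q<J,
\]
and returns $\Fit_h^+(V;\sigma_{(J)},\cD)$.

\paragraph{Exploration.} Algorithm~\ref{alg:explore} treats leverage as a reward and updates the policy multiplicatively. The number of updates is $K=\alpha H$.

\begin{algorithm}[ht]
\caption{$\Explore(\sigma)$, for weights $\sigma=(\sigma_h)_{h\le H}$}\label{alg:explore}
Let $\pi_{1,h}(\cdot|s)$ be uniform on a set containing one joint action for each value of $\varphi(s,\cdot)$. For $k=1,\dots,K$:
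\begin{enumerate}
\item Draw $M$ blocks, each of $m$ episodes of $\pi_k$. For each $h$, let $\tilde\ell_{k,h}$ be the pointwise median of their leverages with weight $\sigma_h$. Put $b_{k,h}=(1+1/\tilde\ell_{k,h})^{-1}$.
\item Set $V_{k,H+1}=0$. For $h=H,\dots,1$, set
\[
Q_{k,h}=\min\{1,\ b_{k,h}+\Upper_h(V_{k,h+1},\pi_k)\},\qquad
V_{k,h}(s)=\sum_a\pi_{k,h}(a|s)Q_{k,h}(s,a).
\]
\item Set $\pi_{k+1,h}(a|s)=\pi_{k,h}(a|s)\,Q_{k,h}(s,a)/V_{k,h}(s)$.
\end{enumerate}
Return the design that lists each of $\pi_1,\dots,\pi_K$ exactly $256J^2m$ times.
\end{algorithm}

\paragraph{Estimation.} Algorithm~\ref{alg:main} first computes lower and upper estimates $\underline V,\overline V$ of the value. It estimates the backup of $\underline V$ from episodes shared by all steps. It estimates the small remaining correction from separate episodes for each step.

\begin{algorithm}[ht]
\caption{One run of \texttt{VDMG} (all value functions vanish at step $H+1$)}\label{alg:main}
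\begin{enumerate}
\item Set $\cD_1=\Explore(1)$.
\item For $h=H,\dots,1$, with clipping range $[0,H-h+1]$, set
\[
\overline Q_h=\Fit_h^+(r_h+\overline V_{h+1};H,\cD_1),\qquad
\underline Q_h=\min\{\overline Q_h,\ \Fit_h^-(r_h+\underline V_{h+1};H,\cD_1)\},
\]
and let $\overline V_h(s)=\val(\overline Q_h(s,\cdot,\cdot))$ and $\underline V_h(s)=\val(\underline Q_h(s,\cdot,\cdot))$.
\item Using the same episodes for all $h$, compute the weights
\begin{align*}
\sigma_h^2&=1+\Big(\Fit_h^+(\underline V_{h+1}^2;H^2,\cD_1^H)-\Fit_h^-(\underline V_{h+1};H,\cD_1^H)^2\Big)_+,\\
\tau_h^2&=1+\Fit_h^+\big((\overline V_{h+1}-\underline V_{h+1})^2;H^2,\cD_1^H\big).
\end{align*}
\item Set $\cD_2=\Explore(\sigma)$ and $\cD_3=\Explore(\tau)$.
\item Using the same episodes for all $h$, compute $F_h=\Fit_h^+(r_h+\underline V_{h+1};\sigma_h,\cD_2^H)$.
\item For $h=H,\dots,1$, let $\widehat Q_h$ be $F_h+\Fit_h^+(\widehat V_{h+1}-\underline V_{h+1};\tau_h,\cD_3)$, clipped to $[\underline Q_h,\overline Q_h]$. Let $\widehat V_h(s)$ and $(\hat\mu_h(\cdot|s),\hat\nu_h(\cdot|s))$ be the value and an equilibrium of $\widehat Q_h(s,\cdot,\cdot)$.
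\end{enumerate}
Return $(\hat\mu,\hat\nu)$.
\end{algorithm}

\paragraph{Schedule.} A call to $\Explore$ uses at most $K(M+2HJ^2M)m$ episodes and returns a design of length $256\gamma Hm$. Each other step of Algorithm~\ref{alg:main} uses $\cO(HM)$ times that length. One run therefore takes $n_0m$ episodes, where $n_0\lesssim\gamma\iota H^2$.

A run with \emph{budget} $n$ sets $m=\lfloor n/n_0\rfloor$, and returns the references if $m=0$. In rounds $2^q\le t<2^{q+1}$, \texttt{VDMG} executes a run with budget $2^q$, at most one episode per round, and reports the output of the preceding run. In round $1$ it reports the references.

\paragraph{Computation.} All functions are evaluated on demand from stored vectors and $d\times d$ matrices. The algorithm needs polynomially many arithmetic operations in $d,H,T,|\cU|,|\cV|,\log(1/\delta)$, and polynomially many calls to the same matrix-game solver that \texttt{SOMG} uses.

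\subsection{Theoretical Guarantees}\label{sec:guar}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:markov} hold. Fix any references, $\beta\ge0$, $T\ge1$ and $\delta\in(0,1)$, and let $\iota,\gamma$ be the logarithmic factors in \eqref{eq:params}. With probability at least $1-\delta$, \texttt{VDMG} satisfies all of the following.
\begin{itemize}
\item Logarithmic guarantee: if $\beta>0$, then
\[
\Regret(T)\lesssim\Big(\frac{\kappa dH^3}{\beta}+\gamma dH^4\min\Big\{\kappa,\frac{H^3}{\beta}\Big\}\Big)\,\iota\log(2T).
\]
\item $\sqrt T$ guarantee:
\[
\Regret(T)\lesssim\sqrt{\kappa\iota dH^3T}+\kappa\gamma\iota dH^4\log(2T).
\]
\item Guarantee for each round: for all $t\le T$,
\[
\Gap(\mu_t,\nu_t)\lesssim\min\Big\{\frac{\kappa\iota dH^3}{\beta t},\sqrt{\frac{\kappa\iota dH^3}{t}}\Big\}+\frac{\kappa\gamma\iota dH^4}{t}.
\]
\end{itemize}
\end{theorem}

\paragraph{Comparison with \texttt{SOMG}.} We have $\iota\lesssim\log(2|\cU||\cV|dT/\delta)$ and $\gamma\lesssim J^2\log(2|\cU||\cV|)$. The logarithmic guarantee thus grows as $\log^2T$, like that of \cite[Theorem 3.1]{nayak}, apart from a factor $(\log\log T)^2$ in the additive term. Since $\kappa/\beta\le1/\beta+\log(1/p_{\min})$, the coefficient of $1/\beta$ falls from $d^3H^7$ to $dH^3$ whenever $p_{\min}>0$.

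For arbitrarily large action sets and arbitrary references, $\iota$ and $\gamma$ are at most $d$ times logarithms of $d,H,T,1/\delta$, and $\kappa\le H+1$. Up to those logarithms, our logarithmic bound never exceeds $d^3H^7/\beta$. Even in this worst case it is at most $d^3H^5/\beta$ for $\beta\le1$, and at most $d^2H^4/\beta$ for $\beta\le1/(dH)$.

\paragraph{Sample Complexity.} The last guarantee gives a Markov pair with gap at most $\varepsilon$ after
\[
\tO\Big(\frac{\kappa dH^3}{\varepsilon\max\{\varepsilon,\beta\}}+\frac{\kappa dH^4}{\varepsilon}\Big)
\]
episodes. For $\beta=0$ this improves the sample complexity of \cite{li} by a factor $d$ in the first term and $d^3$ in the second, up to logarithms of the number of actions.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,H_0>0$ with the following property. Let $d\ge32$, $H\ge H_0$ and $T\ge dH^3$, and fix any algorithm.
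\begin{enumerate}
\item[(a)] For every $\beta>0$, there is a game with uniform references in which
$\E\,\Regret(T)\ge c\min\{dH^3/\beta,\sqrt{dH^3T}\}$.
\item[(b)] For every $\beta\in(0,1]$ and $\kappa_0\in[2,H/16]$, there is a game with $\kappa=\kappa_0$ in which
$\E\,\Regret(T)\ge c\min\{dH^3/\beta,\sqrt{\kappa dH^3T}\}$.
\end{enumerate}
These games satisfy Assumption~\ref{ass:markov} and have two actions per player.
\end{theorem}

The gap of \texttt{VDMG} is always at most $2\kappa H$ (see \eqref{eq:range}), so Theorem~\ref{thm:main} with $\delta=1/T$ also bounds its expected regret. For $\kappa=\tO(1)$, $\beta\le1/H$ and $T\ge dH^5$, the minimax regret is therefore
\[
\widetilde\Theta\big(\min\{\beta^{-1}dH^3,\ \sqrt{dH^3T}\}\big).
\]
In the worst case over $\beta$ and the references, it is $\widetilde\Theta(H^2\sqrt{dT})$ for $T\ge dH^6$.

\paragraph{Technical Challenges.}
\begin{itemize}
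\item \textbf{Confidence widths.} Uniform concentration over a class of value functions costs powers of $d$. Pointwise concentration avoids this, but the state space is infinite and the best responses depend on the data.
\item \textbf{Rare states.} A gap of order $1/t$ requires poorly covered states to have probability of order $1/t$ under every policy. Exploration with Hoeffding-type errors would give only $1/\sqrt t$.
\item \textbf{Penalties of both signs.} The two players' penalties can be large and cancel. The value can then fluctuate by order $H$ at every step, and the usual $H^2$ bound on the total variance fails.
\end{itemize}

\section{Proof Overview and Mechanisms}\label{sec:overview}

\subsection{Matrix Games}

By \eqref{eq:saddle}, a player who deviates from the estimated equilibrium pays $\beta$ times a KL divergence in the estimated game. The deviation can only profit from the estimation error. A change of measure (Lemma~\ref{lem:hell}) bounds the net profit by $\beta^{-1}$ times the mean squared error. The queries do not depend on the noise, so that error can be controlled entry by entry.

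\subsection{Markov Games}

\paragraph{One change of measure per episode.} Let $e_h=\widehat Q_h-r_h-P_h\widehat V_{h+1}$ be the Bellman residual. We apply the same argument once, to the law of the whole trajectory. This bounds the gap by $\beta^{-1}\E(\sum_he_h)^2$ under the two best responses.

\paragraph{Pointwise confidence is enough.} All transition distributions at a given step are dominated by $2d$ times one fixed probability measure. An estimate that is accurate at each fixed point with high probability is therefore accurate outside a set of states that no policy is likely to reach (Lemma~\ref{lem:dom}).

\paragraph{Coverage from geometric means.} The updates in $\Explore$ telescope. As a result, the geometric mean of $Q_{k,h}(s,a)$ over $k$ is at most $e^{1/H}$ times that of $V_{k,h}(s)$, for \emph{every} action. A rescaled geometric mean $W$ then satisfies $c_h+P_hW_{h+1}\le W_h$ wherever $W_h<1$, where $c_h$ controls the leverage of the final design. Each $\E_\rho V_{k,1}$ is an on-policy quantity of order $dH/m$, and hence so is $\E_\rho W_1$.

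\paragraph{Total variance.} Under a unilateral deviation, $\widehat V$ drifts in the deviator's favor by at most $\kappa$ per step, apart from residuals. Its total variance is therefore $\cO(\kappa H^2)$. Weighted regression turns this into a mean squared error $\tO(\kappa H^2\cdot dH/n)$ for the main part of $\sum_he_h$. The lower bound attains this variance by making the players pay large penalties in a random order.

\section{Conclusion}

We reduced the regret for KL-regularized zero-sum linear Markov games to a bound that is linear in the dimension. For $\beta\le1/H$, bounded $\kappa$ and $T\ge dH^5$, it is optimal up to logarithms. It remains open whether the additive $dH^4$ can be lowered and whether $\kappa$ can be removed from the logarithmic bound. Our results also do not address the stricter criterion that charges the policies used to collect data.

\appendix

\section{Useful Lemmas}

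The four lemmas in this section are versions of standard facts.

\begin{lemma}[Change of measure]\label{lem:hell}
For probability measures $\Pb_0,\Pb_1,\Pb_2$, a bounded function $X$ and $\beta>0$,
\[
\E_2X-\E_1X-\beta\KL(\Pb_1\|\Pb_0)-\beta\KL(\Pb_2\|\Pb_0)\le\beta^{-1}(\E_1X^2+\E_2X^2).
\]
\end{lemma}
\begin{proof}
Let $p_0,p_1,p_2$ be densities, $S=\E_1X^2+\E_2X^2$, and $D$ the sum of the two divergences. Since $\|\sqrt{p_i}-\sqrt{p_0}\|_2^2\le\KL(\Pb_i\|\Pb_0)$, we have $\|\sqrt{p_2}-\sqrt{p_1}\|_2^2\le2D$. By Cauchy--Schwarz,
\[
\E_2X-\E_1X=\int X(\sqrt{p_2}+\sqrt{p_1})(\sqrt{p_2}-\sqrt{p_1})\le\sqrt{2S}\sqrt{2D}\le S/\beta+\beta D.\qedhere
\]
\end{proof}

\begin{lemma}[Hardy-type inequality]\label{lem:hardy}
Let $v_h,c_h\ge0$, $h\in[H]$, be bounded and adapted to a filtration $(\mathcal G_h)$. If $\E[\sum_{k\ge h}v_k\mid\mathcal G_h]\le\Gamma$ for all $h$, then $\E(\sum_h\sqrt{v_hc_h})^2\le4\Gamma\,\E\sum_hc_h$.
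\end{lemma}
\begin{proof}
Put $S_h=\sum_{k\le h}\sqrt{v_kc_k}$. Exchanging sums and conditioning on $\mathcal G_k$ gives
\[
\E\sum_hv_hS_h^2=\E\sum_k(S_k^2-S_{k-1}^2)\sum_{h\ge k}v_h\le\Gamma\,\E S_H^2.
\]
Hence $\E S_H^2\le2\E\sum_hS_h\sqrt{v_hc_h}\le2(\Gamma\,\E S_H^2)^{1/2}(\E\sum_hc_h)^{1/2}$, which rearranges to the claim.
\end{proof}

Write $P_0(\cdot|x)=\rho$. A set $E\subseteq\cS$ is \emph{negligible at step $h$} if $P_{h-1}(E|x)\le T^{-4}$ for all $x$.

\begin{lemma}[From pointwise bounds to negligible sets]\label{lem:dom}
Let $\mathcal Z$ be a random set of rounded features that contains each fixed value with probability at most $2e^{-\iota}$. Then $E=\{s:\varphi(s,a)\in\mathcal Z\text{ for some }a\}$ is negligible at step $h$ with probability at least $1-\delta/T$.
\end{lemma}
\begin{proof}
Choose features $\phi(x_1),\dots,\phi(x_{d'})$ that form a basis of the span of all features, with absolute determinant at least half the supremum over such bases. By Cramer's rule, every $\phi(x)$ has coefficients in $[-2,2]$ in this basis. Hence $P_{h-1}(\cdot|x)\le2d\bar P$, where $\bar P$ is the average of the measures $P_{h-1}(\cdot|x_k)$. For $h=1$ take $\bar P=\rho$.

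By Fubini's theorem, $\E\bar P(E)\le2N_{\rm a}e^{-\iota}\le\delta/(2dT^5)$. Markov's inequality completes the proof.
\end{proof}

For a given step, weight and design, define the \emph{quantile leverage}
\[
u(x)=\inf\{y\in[0,\infty]:\Pb(\ell(x)\le y)\ge15/16\},
\]
where the probability is over one new block. Put $\bar u=\min\{1,u\}$.

\begin{lemma}[On-policy leverage]\label{lem:lev}
If the design consists of $N$ copies of $\pi$, then $\E^\pi\bar u(x_h)\le32d/N$ for every weight.
\end{lemma}
\begin{proof}
Interpret $\ell/(1+\ell)$ as $1$ when $\ell=\infty$. With $z=\varphi(x)/\sigma(x)$, the definition of $\ell$ gives $\ell/(1+\ell)=z^\top(\Lambda+zz^\top)^\dagger z$. Draw $x$ as an additional step-$h$ sample of $\pi$. The $N+1$ samples are exchangeable, and their values of this quadratic form sum to the rank of $\Lambda+zz^\top$. Thus $\E[\ell/(1+\ell)]\le d/N$.

For fixed $x$ we have $\Pb(\ell\ge u)\ge1/16$. Therefore $\bar u\le2u/(1+u)\le32\,\E[\ell/(1+\ell)\mid x]$.
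\end{proof}

\section{Matrix Game Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Let $\ell_t=\max_{i,j}\phi(i,j)^\top\Sigma_t^{-1}\phi(i,j)$. The query in round $t$ attains this maximum, so
\[
\sum_{t\le T}\min\{1,\ell_t\}\le2\sum_{t\le T}\log(1+\ell_t)=2\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le2d\log(1+T).
\]
The queries are deterministic. Writing $\xi_k$ for the noise, the vector $\Sigma_t^{-1/2}\sum_{k<t}\phi_k\xi_k$ is therefore $\sigma_0$-subgaussian in every fixed direction. Take a union bound over $t$ and over either the entries of the matrix or a $\frac12$-net of the unit sphere. With probability at least $1-\delta$, the noise in every estimated entry is then at most $C\sigma_0\sqrt{\iota_0\ell_t}$. The ridge bias is at most $d^{-1/2}\|\omega^\star\|\sqrt{\ell_t}\le\sqrt{\ell_t}$.

Let $\Delta_t=\max_{i,j}|\widehat A_t(i,j)-A(i,j)|$. After clipping, $\Delta_t^2\lesssim(B^2+\sigma_0^2\iota_0)\min\{1,\ell_t\}$, so $\sum_t\Delta_t^2\lesssim\Gamma_0$. If $\mu,\nu$ are the true best responses to $\nu_t,\mu_t$, then \eqref{eq:saddle} gives
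\[
\Gap(\mu_t,\nu_t)\le\mu_t^\top(\widehat A_t-A)\nu-\mu^\top(\widehat A_t-A)\nu_t-\beta\KL(\mu\|\mu_t)-\beta\KL(\nu\|\nu_t).
\]
This is at most $2\Delta_t$. It is also at most $2\Delta_t^2/\beta$, by Lemma~\ref{lem:hell} with $\Pb_0=\mu_t\otimes\nu_t$. Sum over $t$, using Cauchy--Schwarz for the first bound.
\end{proof}

\section{Markov Game Proofs}

\paragraph{Notation and Convention.} We apply Lemma~\ref{lem:dom}, conditionally on the past, once for each call to $\Fit$ and once for each median $\tilde\ell_{k,h}$. Each application creates an \emph{exceptional set} at its step. The completed runs make at most $T$ applications in total, since each run makes fewer applications than it uses episodes.

Each application assumes only that the earlier exceptional sets are negligible. A union bound over the first failure shows that all of them are negligible with probability at least $1-\delta$. We work on this event.

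Fix a completed run with $m\ge1$. Then $T\ge9$, and $H$, $m$ and all block lengths are at most $T$. Let $\mathcal B_h$ be the union of the run's exceptional sets at step $h$, so that
\begin{equation}\label{eq:bad}
P_{h-1}(\mathcal B_h|x)\le T^{-3}\quad\text{for all }x.
\end{equation}
We call $s$, or $x=(s,a)$, \emph{regular} at step $h$ if $s\notin\mathcal B_h$.

\subsection{Supporting Lemmas}

The following lemmas are proved in Section~\ref{sec:support}.

\begin{lemma}[Regression]\label{lem:fit}
Consider a call $\Fit_h^\pm(Y;\sigma,\cD)$ with $Y=V(s_{h+1})$ or $Y=r_h+V(s_{h+1})$, where $0\le V\le H^2$. Suppose that $V,\sigma,\cD$ are determined before its episodes are drawn, and that $\sigma^2\ge\Var_hV$ outside the earlier exceptional sets. Let $g(x)=\E[Y\mid x_h=x]$. Outside the exceptional set of the call,
\[
0\le\Fit_h^+-g\le10\sigma\sqrt u,\qquad 0\le g-\Fit_h^-\le10\sigma\sqrt u.
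\]
\end{lemma}

\begin{lemma}[Upper estimate]\label{lem:upper}
For each call $\Upper_h(V,\pi)$ there is a function $z\ge0$ with $\E^\pi z(x_h)\lesssim d/m$ such that, at regular points,
\[
P_hV\le\Upper_h(V,\pi)\le P_hV+\tfrac14\Var_hV+z.
\]
\end{lemma}

\begin{lemma}[Coverage]\label{lem:explore}
Let $\cD=\Explore(\sigma)$. There are functions $W_h(s)\ge0$ and $c_h(x)\ge0$, with $W_{H+1}=0$ and $\E_\rho W_1\lesssim dH/m$, that have the following property. If $x=(s,a)$ is regular and $W_h(s)<1$, then
\begin{equation}\label{eq:super}
c_h(x)+P_hW_{h+1}(x)\le W_h(s),
\end{equation}
and for every integer $R\ge1$, the quantile leverage of $\cD^R$ with weight $\sigma_h$ satisfies
\begin{equation}\label{eq:cover}
10\sqrt{u(x)}\le3\sqrt{c_h(x)/(R\gamma H)}.
\end{equation}
\end{lemma}

\begin{lemma}[Bellman residuals]\label{lem:resid}
Let $e_h=\widehat Q_h-r_h-P_h\widehat V_{h+1}$ and $v_h=H+\Var_h\widehat V_{h+1}$. There are functions $W_h:\cS\to[0,1]$ and $c_h\ge0$, with $W_{H+1}=0$ and $\E_\rho W_1\le p:=CdH/m$, that have the following property. Whenever $W_h(s)<1$, every $x=(s,a)$ satisfies \eqref{eq:super} and $e_h(x)=e_h'(x)+e_h''(x)$, where
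\[
|e_h'(x)|\lesssim\sqrt{\frac{v_h(x)c_h(x)}{\gamma H^2}},\qquad |e_h''(x)|\lesssim W_h(s)+Hc_h(x).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound the gap of the output $(\hat\mu,\hat\nu)$ of a run with budget $n$ and $m\ge1$. The data are now fixed, and expectations are over one new trajectory. Let $\cF_h$ be its history up to and including $s_h$.

\paragraph{Step 1: Stopping.} Take $W,c,p$ from Lemma~\ref{lem:resid}. Let $\zeta$ be the first $h$ with $W_h(s_h)=1$, or $H+1$ if there is none. By \eqref{eq:super}, the process $W_{h\wedge\zeta}(s_{h\wedge\zeta})+\sum_{k<h\wedge\zeta}c_k(x_k)$ is a nonnegative supermartingale under every pair of policies. Hence
\begin{equation}\label{eq:stop}
\Pb(\zeta\le H)\le p,\quad
\E\sum_{h<\zeta}c_h\le p,\quad
\E\sum_{h<\zeta}W_h\le Hp,\quad
\E\Big[\sum_{h\le k<\zeta}c_k\Bigm|\cF_h\Big]\le1.
\end{equation}
Put $X'=\sum_{h<\zeta}e_h'$ and $X''=\sum_{h<\zeta}e_h''$. Then $\E|X''|\lesssim Hp$ and $|X''|\lesssim H^2$.

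\paragraph{Step 2: Decomposing the gap.} Let $\mu$ and $\nu$ be best responses to $\hat\nu$ and $\hat\mu$. Let $\Pb_0,\Pb_1,\Pb_2$ be the laws of the trajectory stopped at $s_\zeta$ under $(\hat\mu,\hat\nu)$, $(\mu,\hat\nu)$ and $(\hat\mu,\nu)$, respectively. Applying \eqref{eq:saddle} to $\widehat Q_h(s,\cdot,\cdot)$ gives
\begin{equation}\label{eq:onestep}
(V_h^{\mu,\hat\nu}-\widehat V_h)(s)\le
\E_{a\sim\mu_h\otimes\hat\nu_h}\big[P_h(V_{h+1}^{\mu,\hat\nu}-\widehat V_{h+1})-e_h\big](s,a)-\beta\KL(\mu_h(\cdot|s)\|\hat\mu_h(\cdot|s)).
\end{equation}
The symmetric inequality holds for $\widehat V_h-V_h^{\hat\mu,\nu}$, with $+e_h$ in place of $-e_h$.

At each state, the penalty $\beta\KL(\hat\nu_h\|\nur)$ is at most $\beta\log(1/p_{\min})$. It is also at most $H$, because $\hat\nu_h$ does at least as well as $\nur$ against $\hat\mu_h$ and $0\le\widehat Q_h\le H$; this observation is from \cite{nayak}. The same bounds hold for $\hat\mu_h$. Each of these penalties is thus at most $\kappa-1$, and
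\begin{equation}\label{eq:range}
V_h^{\mu,\hat\nu}-\widehat V_h\le\kappa H,\qquad\widehat V_h-V_h^{\hat\mu,\nu}\le\kappa H.
\end{equation}
Unroll \eqref{eq:onestep} and its counterpart up to time $\zeta$, and apply \eqref{eq:range} there. By the chain rule for KL divergence and \eqref{eq:stop},
\begin{equation}\label{eq:decomp}
\Gap(\hat\mu,\hat\nu)\le\E_2X'-\E_1X'-\beta\KL(\Pb_1\|\Pb_0)-\beta\KL(\Pb_2\|\Pb_0)+C\kappa Hp.
\end{equation}

\paragraph{Step 3: Total variance.} By \eqref{eq:saddle}, the difference $\E_{a\sim\mu_h\otimes\hat\nu_h}\widehat Q_h(s,a)-\widehat V_h(s)$ is at most $\beta\KL(\mu_h\|\mur)\le\beta\log(1/p_{\min})$. It is also at most $H$, and hence at most $\kappa-1$. Likewise, $\E_{a\sim\hat\mu_h\otimes\nu_h}\widehat Q_h(s,a)-\widehat V_h(s)\ge-(\kappa-1)$.

Set $Z_h=H-\widehat V_h(s_h)$ under $\Pb_1$ and $Z_h=\widehat V_h(s_h)$ under $\Pb_2$. In both cases $Z_h\in[0,H]$. Since $P_h\widehat V_{h+1}=\widehat Q_h-r_h-e_h$, on $\{h<\zeta\}$ we have
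\[
Z_h-\E[Z_{h+1}|\cF_h]\le\kappa+\E[|e_h|\mid\cF_h].
\]
The law of total variance then gives
\[
\E[\Var_h\widehat V_{h+1}|\cF_h]\le\E[Z_{h+1}^2|\cF_h]-\E[Z_{h+1}|\cF_h]^2
\le\E\big[Z_{h+1}^2-Z_h^2+2H(\kappa+|e_h|)\bigm|\cF_h\big].
\]
Before time $\zeta$ we have $v_h\le2H^2$ and $c_h\le1$, so $|e_h|\lesssim1+Hc_h$. Telescoping and using the last bound in \eqref{eq:stop} yields
\[
\E\Big[\sum_{h\le k<\zeta}v_k\Bigm|\cF_h\Big]\lesssim\kappa H^2.
\]
The same bound holds if we also condition on $a_h$: bound $v_h$ by $2H^2$ and apply the display at $h+1$. Lemma~\ref{lem:hardy}, applied to $v_h\mathbf 1\{h<\zeta\}$ and $c_h\mathbf 1\{h<\zeta\}$, now gives
\begin{equation}\label{eq:second}
\E_1(X')^2+\E_2(X')^2\lesssim\kappa p/\gamma.
\end{equation}

\paragraph{Step 4: Finishing up.} In \eqref{eq:decomp}, either apply Lemma~\ref{lem:hell}, or drop the divergences and apply Cauchy--Schwarz. With \eqref{eq:second}, this gives
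\begin{equation}\label{eq:gap1}
\Gap(\hat\mu,\hat\nu)\lesssim\min\Big\{\frac{\kappa p}{\gamma\beta},\sqrt{\frac{\kappa p}{\gamma}}\Big\}+\kappa Hp.
\end{equation}
Alternatively, unroll \eqref{eq:onestep} to step $H+1$ and apply Lemma~\ref{lem:hell} to $X=\sum_{h\le H}e_h$ and the unstopped laws. Since $|e_h|\le H$ everywhere, $|X|\le|X'|+|X''|+H^2\mathbf 1\{\zeta\le H\}$. Step 1 and \eqref{eq:second} give
\begin{equation}\label{eq:gap2}
\Gap(\hat\mu,\hat\nu)\lesssim H^4p/\beta.
\end{equation}
Because $m\ge n/(2n_0)$, we may replace $p$ by $\gamma\iota dH^3/n$ in both bounds.

If $m=0$, the output is the reference pair. Its gap is at most $H$. It is also at most $2H^2/\beta$, by Lemma~\ref{lem:hell} with $X=-\sum_hr_h$. In this case $\gamma\iota dH^3/n\gtrsim1$, so \eqref{eq:gap1} and \eqref{eq:gap2} still hold after the replacement. The same argument covers round $1$.

In round $t\ge2$, the reported pair comes from a budget $n\ge t/4$. Thus \eqref{eq:gap1} gives the guarantee for each round. Summing \eqref{eq:gap1} and \eqref{eq:gap2} over $t\le T$ gives the two regret bounds. \qed

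\subsection{Proofs of Supporting Lemmas}\label{sec:support}

\subsubsection{Proof of Lemma~\ref{lem:fit}}

Since $1=\langle\phi(x),\psi_h(\cS)\rangle$, we have $\|\phi(x)\|\ge d^{-1/2}$. Hence $1/(2\sqrt d)\le\|\varphi(x)\|\le1$. In particular all leverages are positive, so the divisions in Algorithm~\ref{alg:explore} are well defined.

Fix $x$ and a block of length $N$ with $\ell(x)<\infty$. Put $\eta=\sigma(x)\sqrt{\ell(x)}$ and $w_k=\varphi(x)^\top\Lambda^\dagger\varphi(x_k)/\sigma^2(x_k)$. Then
\[
\hat g(x)=\sum_kw_kY_k,\qquad\sum_kw_k\varphi(x_k)=\varphi(x),\qquad\sum_kw_k^2\sigma^2(x_k)=\eta^2.
\]
The last two identities give $1/(2\sqrt d)\le\sum_k|w_k|\le\sqrt{NT}\,\eta\le T\eta$.

\emph{Bias.} We have $g=\langle\phi,\theta\rangle$ with $\|\theta\|\le2\sqrt dH^2$, and $\|\phi-\varphi\|\le\varrho$. Therefore
\[
\Big|\sum_kw_kg(x_k)-g(x)\Big|\le2\sqrt dH^2\varrho\Big(1+\sum_k|w_k|\Big)\le6dH^2T\varrho\,\eta\le\eta.
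\]

\emph{Noise.} Say that a block \emph{fails} at $x$ if one of the following occurs:
\begin{enumerate}
\item[(i)] one of its step-$h$ states lies in an earlier exceptional set;
\item[(ii)] $\ell(x)>u(x)$;
\item[(iii)] (i) does not occur, $\ell(x)<\infty$, and $|\sum_kw_k(Y_k-g(x_k))|>4\eta$.
\end{enumerate}
Event (i) has probability at most $NT^{-3}\le1/8$, and (ii) at most $1/16$. Given the $x_k$, the $Y_k$ are independent with means $g(x_k)$. Outside (i), their variances are at most $\sigma^2(x_k)$. Chebyshev's inequality thus bounds the probability of (iii) by $1/16$.

The $M$ blocks fail independently, each with probability at most $1/4$. By Hoeffding's inequality, half or more of them fail with probability at most $e^{-M/8}\le e^{-\iota}$. This event depends on $x$ only through $\varphi(x)$, so Lemma~\ref{lem:dom} defines the exceptional set.

Outside that set, more than half of the blocks satisfy $g\le\hat g+5\sigma\sqrt\ell\le g+10\sigma\sqrt u$. This includes non-failing blocks with $\ell=\infty$, for which $u=\infty$. The median lies in the same interval, and clipping to a range that contains $g$ preserves the bounds. The argument for $\Fit^-$ is symmetric. \qed

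\subsubsection{Proof of Lemma~\ref{lem:upper}}

Squaring is $2$-Lipschitz on $[0,1]$, so $\Var_h(V^2)\le4\Var_hV\le1$. By induction on $q$ and Lemma~\ref{lem:fit}, we have $\sigma_{(q)}^2\ge4\Var_hV$ outside the earlier exceptional sets. All the calls are therefore valid.

Let $u_q$ be the quantile leverage for the weight $\sigma_{(q)}$. Fix a regular point and put
\[
y=\Var_hV+\frac1m+\sum_{q\le J}\bar u_q.
\]
The estimates lie in $[0,1]$, so each error in round $q$ is at most $\epsilon_q:=10\sigma_{(q)}\sqrt{\bar u_q}+\bar u_q$. Hence
\[
\sigma_{(q+1)}^2\le\frac1m+4\Var_hV+12\epsilon_q\le12y+120\sigma_{(q)}\sqrt y.
\]
The ratios $t_q=\max\{1,\sigma_{(q)}^2/y\}$ satisfy $t_1\le m$ and $t_{q+1}\le132\sqrt{t_q}$. Thus $t_J\le132^2m^{2^{1-J}}\le2\cdot132^2$, and
\[
\epsilon_J\le C\sqrt{y\bar u_J}+\bar u_J\le y/4+C\bar u_J.
\]
Take $z=\frac14(1/m+\sum_q\bar u_q)+C\bar u_J$. Lemma~\ref{lem:lev} gives $\E^\pi\bar u_q\le32d/(Jm)$ for each $q$, so $\E^\pi z\lesssim d/m$. \qed

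\subsubsection{Proof of Lemma~\ref{lem:explore}}

\paragraph{Step 1: The medians.} Fix $k,h,x$. Let $\ell$ be the leverage of a new block of $m$ episodes of $\pi_k$, and let $u_{k,h}$ be its quantile leverage. The value $\ell(x)$ is strictly below its lower quartile with probability at most $1/4$, and above $u_{k,h}(x)$ with probability at most $1/16$. By Hoeffding's inequality, the median $\tilde\ell_{k,h}(x)$ lies between these two numbers except with probability $2e^{-\iota}$. By Lemma~\ref{lem:dom}, at regular points
\begin{equation}\label{eq:median}
b_{k,h}(x)\le\bar u_{k,h}(x),\qquad\Pb\big(\ell(x)\le\tilde\ell_{k,h}(x)\big)\ge1/4,
\end{equation}
where the probability is over the new block only.

\paragraph{Step 2: On-policy values are small.} The function $\Phi(y)=y+y^2/2$ is increasing, convex and $2$-Lipschitz on $[0,1]$. Write $V=V_{k,h+1}$. At regular points, Lemma~\ref{lem:upper} and \eqref{eq:median} give
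\[
\Phi(Q_{k,h})\le\Phi(P_hV)+\tfrac12\Var_hV+2(\bar u_{k,h}+z_{k,h})=P_h[\Phi(V)]+2(\bar u_{k,h}+z_{k,h}).
\]
By Jensen's inequality, $\Phi(V_{k,h})\le\sum_a\pi_{k,h}\Phi(Q_{k,h})$. At states that are not regular, use $\Phi\le3/2$. Unrolling along $\pi_k$, and using \eqref{eq:bad} and Lemma~\ref{lem:lev}, we obtain
\begin{equation}\label{eq:onpolicy}
\E_\rho V_{k,1}\le2\sum_h\E^{\pi_k}[\bar u_{k,h}+z_{k,h}]+\tfrac32HT^{-3}\lesssim dH/m.
\end{equation}

\paragraph{Step 3: Geometric means.} Define
\[
Q_h^\circ=\prod_{k\le K}Q_{k,h}^{1/K},\qquad V_h^\circ=\prod_{k\le K}V_{k,h}^{1/K},\qquad
c_h=\Big(\frac1K\sum_{k\le K}\frac1{b_{k,h}}\Big)^{-1}.
\]
For an action $a$ in the support of $\pi_{1,h}(\cdot|s)$, the update rule gives
\[
1\ge\pi_{K+1,h}(a|s)\ge N_{\rm a}^{-1}\big(Q_h^\circ(s,a)/V_h^\circ(s)\big)^K.
\]
Each $Q_{k,h}$ depends only on the rounded feature, and $K\ge H\log N_{\rm a}$. Hence
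\begin{equation}\label{eq:greedy}
Q_h^\circ(s,a)\le e^{1/H}V_h^\circ(s)\quad\text{for every }a.
\end{equation}

Next fix a regular $x$ with $Q_h^\circ(x)\le1/4$, and drop $h$ and $x$ from the notation. Put $y_k=P_hV_{k,h+1}(x)$ and $\mathcal K=\{k:Q_k<1\}$. Lemma~\ref{lem:upper} gives $y_k\le Q_k-b_k$ for $k\in\mathcal K$. For the other $k$, we have $y_k\le1=Q_k$. By H\"older's inequality and the AM--GM inequality,
\[
P_hV_{h+1}^\circ\le\prod_ky_k^{1/K}\le\frac{Q^\circ}K\sum_k\frac{y_k}{Q_k}\le Q^\circ-\frac1K\sum_{k\in\mathcal K}b_k\frac{Q^\circ}{Q_k}.
\]
The average of $\sqrt{Q^\circ/Q_k}$ over all $k$ is at least $1$, again by AM--GM. The indices outside $\mathcal K$ contribute at most $\sqrt{Q^\circ}\le1/2$ to this average. By Cauchy--Schwarz,
\[
\frac14\le\Big(\frac1K\sum_{k\in\mathcal K}\sqrt{Q^\circ/Q_k}\Big)^2\le\frac1{c_h}\cdot\frac1K\sum_{k\in\mathcal K}b_k\frac{Q^\circ}{Q_k}.
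\]
Combining the last two displays,
\begin{equation}\label{eq:gm}
c_h/4+P_hV_{h+1}^\circ\le Q_h^\circ.
\end{equation}

Set $W_h=8e^{(H-h+1)/H}V_h^\circ$. By AM--GM and \eqref{eq:onpolicy}, $\E_\rho W_1\lesssim dH/m$. Suppose $s$ is regular and $W_h(s)<1$. Then \eqref{eq:greedy} gives $Q_h^\circ(s,a)<1/8$ for every $a$, so \eqref{eq:gm} applies and $c_h<1/2$. Multiplying \eqref{eq:gm} by $8e^{(H-h)/H}$ and using \eqref{eq:greedy} proves \eqref{eq:super}.

\paragraph{Step 4: Leverage of the final design.} At such a point, put
\[
S=\sum_k\frac1{\tilde\ell_{k,h}}=K\Big(\frac1{c_h}-1\Big)\ge\frac K{2c_h}.
\]
For each $k$, a block of $\cD^R$ contains $256RJ^2$ independent sub-blocks of $m$ episodes of $\pi_k$. Give such a sub-block the score $1/\tilde\ell_{k,h}$ if its leverage is at most $\tilde\ell_{k,h}$, and the score $0$ otherwise. Let $Z$ be the total score. Adding the matrix inequalities that define the leverages shows that the whole block has $1/\ell\ge Z$.

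By \eqref{eq:median}, $\E Z\ge64RJ^2S$. The scores are independent and at most $S$, so $\mathrm{Var}(Z)\le S\,\E Z$. Chebyshev's inequality gives $\Pb(Z<\E Z/2)\le4S/\E Z\le1/16$. Therefore
\[
u\le\frac1{32RJ^2S}\le\frac{c_h}{16R\gamma H},
\]
which implies \eqref{eq:cover}. \qed

\subsubsection{Proof of Lemma~\ref{lem:resid}}

\paragraph{Step 1: Validity of the regressions.} The constant weights in steps 2 and 3 of Algorithm~\ref{alg:main} bound the ranges of their targets, so Lemma~\ref{lem:fit} applies to those calls. Outside their exceptional sets,
\[
\sigma_h^2\ge\Var_h\underline V_{h+1},\qquad\tau_h^2\ge P_hG_{h+1}^2,\qquad\text{where }G_h=\overline V_h-\underline V_h.
\]
Clipping and the monotonicity of $\val$ give $\underline V_h\le\widehat V_h\le\overline V_h$ at every state. Hence $P_hG_{h+1}^2\ge\Var_h(\widehat V_{h+1}-\underline V_{h+1})$, and Lemma~\ref{lem:fit} applies to steps 5 and 6 too. The targets in steps 3 and 5 are all fixed before the shared episodes are drawn, so sharing does not affect the lemma.

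\paragraph{Step 2: The potential.} Let $(W^{(q)},c^{(q)})$, for $q=1,2,3$, come from Lemma~\ref{lem:explore} for the three designs. For $h\le H$, define
\[
c_h=\sum_qc_h^{(q)},\qquad W_h=\min\Big\{1,\ \sum_qW_h^{(q)}+\mathbf 1_{\mathcal B_h}+(H-h)T^{-3}\Big\}.
\]
By \eqref{eq:bad}, $\E_\rho W_1\lesssim dH/m$. If $W_h(s)<1$, then $s$ is regular and $W_h^{(q)}(s)<1$ for each $q$. Summing the three inequalities \eqref{eq:super} and using \eqref{eq:bad} proves \eqref{eq:super} for $(W,c)$. Also, \eqref{eq:cover} holds at $s$ for all three designs with this $c_h$.

\paragraph{Step 3: The width $G_h$.} We claim that
\begin{equation}\label{eq:width}
G_h(s)\le6\sqrt{H(H-h+1)W_h(s)}\quad\text{for all }s.
\end{equation}
This holds at $h=H+1$. It also holds when $W_h(s)=1$, because $G_h\le H-h+1$. Otherwise, Lemma~\ref{lem:fit} and \eqref{eq:cover} bound each of the two errors in step 2 of the algorithm by $3\sqrt{Hc_h}$. By backward induction and Jensen's inequality,
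\[
G_h(s)\le\max_a\big[6\sqrt{Hc_h}+P_hG_{h+1}\big]
\le6\sqrt H\max_a\Big[\sqrt{c_h}+\sqrt{(H-h)P_hW_{h+1}}\Big].
\]
Cauchy--Schwarz and \eqref{eq:super} now give \eqref{eq:width}.

\paragraph{Step 4: The residual.} Fix $x=(s,a)$ with $W:=W_h(s)<1$. By \eqref{eq:width} and \eqref{eq:super}, we have $P_hG_{h+1}^2\le36H^2W$ and $c_h\le W$. Lemma~\ref{lem:fit} and \eqref{eq:cover} with $R=H$ give
\[
\sigma_h^2\le1+\Var_h\underline V_{h+1}+9H\sqrt{c_h},\qquad\tau_h^2\le1+P_hG_{h+1}^2+3H\sqrt{c_h}.
\]
Moreover, $H\sqrt{c_h}\le1+H^2W$ and $\Var_h\underline V_{h+1}\le2\Var_h\widehat V_{h+1}+2P_hG_{h+1}^2$. Hence
\[
\sigma_h^2\lesssim1+\Var_h\widehat V_{h+1}+H^2W,\qquad\tau_h^2\lesssim1+H^2W.
\]
Since $x$ is regular,
\[
\underline Q_h\le r_h+P_h\underline V_{h+1}\le r_h+P_h\widehat V_{h+1}\le r_h+P_h\overline V_{h+1}\le\overline Q_h.
\]
The clipping in step 6 therefore cannot increase the residual. Adding the errors of steps 5 and 6,
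\[
|e_h|\le3\sigma_h\sqrt{\frac{c_h}{\gamma H^2}}+3\tau_h\sqrt{\frac{c_h}{\gamma H}}
\le C\sqrt{\frac{v_hc_h}{\gamma H^2}}+C\sqrt{HWc_h}.
\]
Let $e_h'$ be $e_h$ clipped in absolute value at the first term, and let $e_h''=e_h-e_h'$. The inequality $\sqrt{HWc_h}\le W+Hc_h$ completes the proof. \qed

\section{Lower Bound Proofs}

We prove part (b) of Theorem~\ref{thm:lower} and then simplify the construction to obtain part (a). Throughout, $H_0$ is a sufficiently large absolute constant.

\paragraph{Step 1: The games.} Put
\[
D=\lfloor d/4\rfloor-5\ge d/16,\quad k=\kappa_0-1,\quad\lambda=16k/H\le1,\quad
\epsilon=\sqrt{\frac D{16\lambda T}},\quad H'=\lfloor H/2\rfloor.
\]
The condition $T\ge dH^3$ gives $\epsilon\le1/(10H)$.

There is a waiting state $w$, where episodes start, and there are $D$ decision states. There are also two penalty states $\oplus,\ominus$ and two absorbing states $\top,\bot$. The reward is $1$ at $\top$, $0$ at $\bot$, and $1/2$ elsewhere. The game is indexed by signs $\theta_{h,y}\in\{\pm1\}$, one for each decision state $y$ and each step $2\le h\le H/4$. At other steps, $\theta_{h,y}=0$.

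At steps $h\le H'$ the transitions are as follows.
\begin{itemize}
\item From $w$, the game moves to a uniformly random decision state with probability $\lambda/4$. Otherwise it stays at $w$.
\item At a decision state $y$, the max player chooses $i\in\{\pm1\}$. The next state is $\oplus$ with probability $\frac12+\epsilon\theta_{h,y}i$, and $\ominus$ otherwise.
\item At $\oplus$, the min player may \emph{resign}, which leads to $\top$, or \emph{continue}. Continuing leads to $w$ with probability $\lambda$ and to $\oplus$ otherwise. Its reference probability is $e^{-k/\beta}$.
\item At $\ominus$, the max player has the symmetric choice, and resigning leads to $\bot$.
\end{itemize}
After step $H'$ every state is absorbing. Actions not mentioned have no effect, and all other references are uniform. Thus $p_{\min}=e^{-k/\beta}$ and $\kappa=\kappa_0$. Indicator features have dimension $4(D+5)\le d$ and satisfy Assumption~\ref{ass:markov}.

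\paragraph{Step 2: The equilibrium.} Let $(\mu^\star,\nu^\star)$ be the equilibrium, with value $V^\star$, and put $U_h=V_h^\star-(H-h+1)/2$. Then $U_{h+1}(\top)=-U_{h+1}(\bot)\ge H/4$ for $h\le H'$. Define
\[
g_h=\frac H{16}\big(1-(1-\lambda)^{H'+1-h}\big),\qquad\text{so that}\qquad g_h=k+(1-\lambda)g_{h+1},\quad g_{H'+1}=0.
\]
Compare $U_h$ with the function that equals $g_h$ at $\oplus$, $-g_h$ at $\ominus$, and zero at $w$ and the decision states, and that agrees with $U_h$ at $\top$ and $\bot$. Its one-step Bellman error is zero at $w$ and at most $2\epsilon g_{h+1}\le1/80$ at a decision state. At $\oplus$, its backup is
\[
-\beta\log\Big(e^{-g_h/\beta}+(1-e^{-k/\beta})e^{-U_{h+1}(\top)/\beta}\Big).
\]
Since $\beta\le1$, this is within $e^{-H/8}\le1/80$ of $g_h$. The state $\ominus$ is symmetric. Backups are nonexpansive, so $U_h$ is within $H/160$ of the comparison function.

This has two consequences. First, for $h\le H/4$ we have $g_{h+1}\ge\frac H{16}(1-e^{-2})\ge H/20$, so
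\begin{equation}\label{eq:spread}
U_{h+1}(\oplus)-U_{h+1}(\ominus)\ge H/12.
\end{equation}
Second, $|U_h|\le H/8$ at the penalty states. By the Gibbs form of the equilibrium, a player resigns there with probability at most $e^{-H/(8\beta)}$.

\paragraph{Step 3: Wrong signs cause a gap.} Fix a Markov pair $(\mu,\nu)$. The equality case of \eqref{eq:saddle} gives
\begin{equation}\label{eq:lbgap}
\Gap(\mu,\nu)\ge V_1^\star(w)-V_1^{\mu,\nu^\star}(w)=\beta\,\E^{\mu,\nu^\star}\sum_h\KL\big(\mu_h(\cdot|s_h)\|\mu_h^\star(\cdot|s_h)\big).
\end{equation}
Say that $\mu$ \emph{errs} at $(h,y)$, for $2\le h\le H/4$, if $\mu_h(\theta_{h,y}|y)\le1/2$. Let $N_{\rm err}\le DH/4$ be the number of errors. The policy $\mu_h^\star$ favors the action $\theta_{h,y}$. So at an error, \eqref{eq:spread} gives
\[
\beta\KL(\mu_h\|\mu_h^\star)\ge\beta\KL(\mathrm{uniform}\|\mu_h^\star)\ge\Delta:=\beta\log\cosh\frac{\epsilon H}{12\beta}.
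\]
Note that $\min\{\epsilon H,\epsilon^2H^2/\beta\}\lesssim\Delta\le1/120$. We claim that
\begin{equation}\label{eq:lbclaim}
\Gap(\mu,\nu)\ge\frac{\lambda\Delta}{16D}\,N_{\rm err}.
\end{equation}

Suppose first that $(\mu,\nu^\star)$ reaches $\bot$ with probability at least $1/8$. If $\mu_h$ resigns at $\ominus$ with probability $q$, the Donsker--Varadhan inequality with test function $\frac H{16\beta}\mathbf 1\{\text{resign}\}$ gives
\[
\beta\KL(\mu_h\|\mu_h^\star)\ge qH/16-e^{-H/16}.
\]
By \eqref{eq:lbgap}, the gap is at least $H/128-He^{-H/16}\ge H/256$, which implies \eqref{eq:lbclaim}.

Otherwise, the probability of reaching $\{\top,\bot\}$ is at most $1/8+He^{-H/8}\le1/4$. At each step $h\le H'$, the decision states have total probability at most $\lambda/4\le1/4$. The probability $q_h$ of the penalty states satisfies $q_{h+1}\le\lambda/4+(1-\lambda)q_h$, so $q_h\le1/4$. Hence $w$ has probability at least $1/4$. Each pair $(h,y)$ is therefore visited with probability at least $\lambda/(16D)$, and \eqref{eq:lbgap} gives \eqref{eq:lbclaim}.

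\paragraph{Step 4: The signs are hard to learn.} We use Assouad's method, with $\theta$ drawn uniformly. Whatever the learner does, an episode visits $(h,y)$ with probability at most $\lambda/(4D)$. Flipping $\theta_{h,y}$ changes only the transition from that pair, by KL divergence at most $16\epsilon^2$. The two laws of the whole interaction thus have divergence at most
\[
2T\cdot\frac\lambda{4D}\cdot16\epsilon^2=\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Every policy errs at $(h,y)$ for at least one of the two signs. Hence each $\mu_t$ errs there with probability at least $1/4$, and $\E N_{\rm err}\gtrsim DH$ in every round. By \eqref{eq:lbclaim},
\begin{equation}\label{eq:lbfinal}
\E\,\Regret(T)\gtrsim T\lambda H\min\Big\{\epsilon H,\frac{\epsilon^2H^2}\beta\Big\}
\gtrsim\min\Big\{\sqrt{\lambda H\cdot DH^3T},\ \frac{DH^3}\beta\Big\}.
\end{equation}
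Some fixed $\theta$ attains at least this average. Since $\lambda H=16k\ge\kappa_0$, part (b) follows.

\paragraph{Step 5: Uniform references.} For part (a), take $\lambda=1/H$ and define $\epsilon$ by the same formula, so that $\epsilon\le1/4$. Replace $\oplus$ by $\top$ and $\ominus$ by $\bot$. All references are now uniform. For every $\beta>0$, the left side of \eqref{eq:spread} becomes $H-h\ge H/12$. Under every policy, $w$ has probability at least $3/4$ at every step. Thus \eqref{eq:lbclaim} follows directly from \eqref{eq:lbgap}. Step 4 is unchanged, and \eqref{eq:lbfinal} with $\lambda H=1$ proves part (a). \qed

\end{document}
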